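# Universal Lottery Tickets from Signs Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

A universal lottery ticket is a subnetwork of a random network that serves a whole family of tasks once a linear readout is fitted. Known constructions find it by matching a target network to high precision. We ask how precisely the pruner has to know the random weights, and show that their signs are enough. A mask that depends only on the signs turns a uniform or Gaussian ReLU network of size polylog$(1/\epsilon)$ into a ticket that is universal, up to uniform error $\epsilon$, for polynomials, Fourier bases and analytic functions. The proof constructs networks of polylogarithmic size that stay universal when an adversary rescales every parameter separately by up to an arbitrary constant factor $\kappa$. We also determine the depth that such networks need: on an interval, the best error for $x^2$ at depth $L$ and unlimited width is $\Theta(q^{2L})$, where $q=(\kappa^4-1)/(\kappa^4+1)$.

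## 1 Introduction

Large random networks contain sparse subnetworks that train well (Frankle & Carbin, 2019), and even subnetworks that need no training (Ramanujan et al., 2020). Some tickets also transfer between tasks (Morcos et al., 2019). Burkholz et al. (2022) formalized this by calling a ticket *strongly universal* for a function family if every member is close to an affine combination of its outputs. They proved that such tickets exist for polynomials and Fourier series.

Their proof fixes a target network with order $\epsilon^{-1/2}$ neurons and reproduces its parameters by solving subset sum problems. The mask therefore depends on many digits of the random weights. This seems unavoidable when a ticket has to compute one given function. A universal ticket, however, only has to span the right space, and its readout is fitted afterwards. Can this single linear layer repair errors in all the nonlinear layers below it? We show that it can, even when the errors are larger than the weights themselves.

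**Contributions.**

- We construct networks that remain universal for polynomials under every multiplicative distortion of their parameters by factors in $[1/\kappa,\kappa]$. For fixed $\kappa$, dimension and degree, they have depth $O(\log(1/\epsilon))$ and size $O(\log^6(1/\epsilon))$ (Thm. 4).
- We deduce that universal tickets of polylogarithmic size can be found by reading only signs, without data or subset sum problems (Thm. 6 and Cor. 7).
- We determine, up to constant factors, the best robust error at every depth on an interval (Thm. 8). In particular, the depth in Thm. 4 has optimal order in $\epsilon$, and no amount of width can replace it.

**Related work.** Existence proofs for strong tickets approximate a target parameter by parameter (Malach et al., 2020; Pensia et al., 2020; Orseau et al., 2020). Applied to the networks of Yarotsky (2017), the logarithmic bounds already give polynomial tickets of polylogarithmic size. Their exponents are smaller than ours, but their masks use the weights to high precision. Results for binary and quantized networks (Sreenivasan et al., 2022; Kumar & Natale, 2026) also use exact values: a binary weight is determined by its sign. In our setting the magnitudes are continuous and hidden from the pruner. Zhou et al. (2019) observed empirically that signs carry much of what makes a ticket trainable.

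Frozen ReLU features with a trained readout have mostly been studied in shallow networks (Hsu et al., 2021), where rates saturate at a polynomial order for quasi-uniform parameters (Mao & Xu, 2025). We know of no earlier superpolynomial rate for masks that see only signs of continuous weights, or for networks with adversarial weight errors of constant relative size.

Our construction borrows from analog-to-digital conversion. There, redundant expansions tolerate imperfect components (Daubechies et al., 2006; 2010), and gain errors can be calibrated afterwards (Karanicolas et al., 1993). These converters use discontinuous comparators and digital decoding. We have only continuous neurons and a linear decoder, and must approximate nonlinear functions at every input. Extracting polynomials from ridge functions with small weights is classical (Mhaskar, 1996). We need a version that tolerates large errors in those weights.

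### 1.1 Notation

Inputs lie in $S=[0,1]^d$, and distances between functions refer to the supremum norm on $S$. A network $f$ of depth $L$ computes
$$x^{(l)}=\phi\big(W^{(l)}x^{(l-1)}+b^{(l)}\big),\qquad l=1,\dots,L,\qquad \phi(z)=\max(z,0).$$
Its *size* is the number of non-zero parameters. Let $V(f)$ be the span of the constant $1$ and the components of $x^{(L)}$. A *readout* selects an element of $V(f)$. Following Burkholz et al. (2022), $f$ is *strongly universal* for a family $\mathcal F$ up to error $\epsilon$ if $\operatorname{dist}(g,V(f))\le\epsilon$ for all $g\in\mathcal F$.

We also adopt their initialization. The *mother network* $f_0$ is fully connected, with width $n_0$, depth $L_0$ and independent parameters. Weights in layer $l$ are distributed as $\sigma_lZ$ and biases as $Z\prod_{m\le l}(\sigma_m/2)$, where $\sigma_l>0$ and either $Z\sim U[-1,1]$ or $Z\sim\mathcal N(0,1)$. A *ticket* results from a mask that sets some parameters of $f_0$ to zero.

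Let $\mathcal P_{d,t}$ be the polynomials of total degree at most $t$ whose coefficients have $\ell_1$-norm at most one. This family contains the basis functions $\prod_i((1+x_i)/2)^{r_i}$, $\sum_ir_i\le t$, of Burkholz et al. Throughout, $d,t\ge1$ and $\epsilon,\delta\in(0,1/2]$, and we put
$$k=\binom{d+t}{t},\qquad B=t\log(1/\epsilon)+t^4\log(2d).$$
Logarithms are natural, and $C$ denotes an absolute constant that may differ between occurrences.

## 2 Imprecise lottery tickets

### 2.1 How little can a pruner know?

Two simple bounds delimit what we can hope for. Both are proved in Appendix A.

**Ignoring the weights.** A mask that knows nothing about the weights cannot improve on the scaling $\epsilon^{-1/2}$, at any depth.

**Proposition 1.** *If the mask is independent of the parameters of $f_0$, then the ticket $f$ satisfies $\operatorname{dist}(x_1^2,V(f))\le\epsilon$ with probability at most $(n_0L_0+1)\sqrt{8\epsilon}$.*

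This is a version of the known fact that random networks have few linear regions (Hanin & Rolnick, 2019).

**Reading the signs.** The next possibility is one bit per parameter.

**Definition 1 (Sign ticket).** A ticket is a *sign ticket* if its mask is a function of the signs of the parameters of $f_0$.

Without a fitted readout, sign tickets are inaccurate even for a single target.

**Proposition 2.** *Let $\epsilon\le1/4$. If both the mask and the readout coefficients are functions of the signs, then the output is within $\epsilon$ of $x_1^2$ with probability at most $2n_0\epsilon$.*

### 2.2 Defining robust universality

A pruner who sees only signs can control the effective weights only roughly. We therefore look for targets that tolerate rough weights.

**Definition 2 (Robust universality).** Let $\kappa\ge1$. A *$\kappa$-distortion* of $f$ is obtained by multiplying each weight and each bias by its own factor in $[1/\kappa,\kappa]$. We call $f$ *$\kappa$-robustly universal* for $\mathcal F$ up to error $\epsilon$ if every $\kappa$-distortion of $f$ is strongly universal for $\mathcal F$ up to error $\epsilon$.

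The readout may depend on the distortion, as it does when it is fitted by regression. The factors do not depend on the input. What makes the requirement demanding is that $\kappa$ stays fixed as $\epsilon\to0$.

## 3 Existence of universal sign tickets

Efficient approximations of $x^2$ usually rely on exactly symmetric tent maps, which distortion destroys. We use a different principle. A distorted network can still subtract from a non-negative signal a crude lower estimate of that signal. The resulting relation

$$\text{new remainder}=\text{constant}\times\text{old remainder}-\text{linear combination of features}$$

is *exact*, although its coefficients are unknown. After $O(\log(1/\epsilon))$ repetitions the remainder is negligible, and the unknown coefficients can be left to the readout.

### 3.1 Existence of robust polynomial features

The basic operation that we make robust is division.

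**Lemma 3 (Robust division).** *Let $r,y$ be first-layer neurons with $0\le r\le\kappa$ and $y\ge1/(2\kappa)$ on $S$ under every $\kappa$-distortion. One can append at most $(2\kappa)^C\log(1/\epsilon)$ layers, with at most $(2\kappa)^C\log^6(1/\epsilon)$ non-zero parameters, so that every $\kappa$-distortion $f'$ of the resulting network satisfies*
$$\operatorname{dist}(r/y,V(f'))\le\epsilon.$$
*Here $r,y$ denote the distorted neurons. The new parameters have the form $\pm2^a$ with integers $|a|\le(2\kappa)^C\log(1/\epsilon)$.*

*Proof idea.* Long division with unknown place values writes $r/y$ as a linear combination of binary digits. Continuous comparators cannot be binary everywhere, and the adversary decides where they are undecided. However, an undecided comparator pins the current remainder to its threshold. At such an input, the earlier digits already determine $r/y$. This gives polylogarithmically many linear formulas, each valid on part of $S$. A second application of the subtraction principle builds a partition of unity that glues them together. Appendix B.1 gives the proof.

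**Theorem 4 (Robust polynomial features).** *For every $\kappa\ge1$ there is a network that is $\kappa$-robustly universal for $\mathcal P_{d,t}$ up to error $\epsilon$, with*
$$\text{depth}\le(2\kappa)^CB,\qquad\text{size}\le k\big(d+(2\kappa)^CB^6\big).$$
*Its non-zero parameters have the form $\pm2^a$ with integers $|a|\le(2\kappa)^CB$.*

*Proof idea.* We apply Lemma 3 to $k$ functions $1/(1-h\,a\cdot x)$ with small $h$. Their Taylor coefficients form a multivariate Vandermonde matrix. If the vectors $a$ lie on a sufficiently coarse geometric grid, this matrix is diagonally dominant after rescaling, under every distortion. The readout inverts it. See Appendix B.2.

### 3.2 Existence of polynomial sign tickets

Signs are enough to reproduce a target up to a factor of two in each parameter.

**Lemma 5 (Pruning by signs).** *Let $f$ have depth $L$, size $N$ and non-zero parameters $\pm2^a$ with integers $|a|\le A\in\mathbb N$. Put $L_*=2(A+1)L$, and suppose that*
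$$L_0\ge L_*,\qquad n_0\ge C(N+L)L_*^2\log\big((N+L)L_0/\delta\big).$$
*Then $f_0$ has a sign ticket of size at most $n_0L_0$ with the following property. With probability at least $1-\delta$, every $e^{1/(4L_*)}$-distortion of the ticket has the same space $V$ as some $2$-distortion of $f$.*

*Proof idea.* We factor each weight into $A+1$ factors of modulus $1/2$, $1$ or $2$, similarly to the repeated doubling of Sreenivasan et al. (2022). Each factor is realized by parallel two-edge paths with suitable signs, whose unknown magnitudes average out. Averaging to precision $\epsilon$ would take polynomially many paths in $1/\epsilon$, but precision of order $1/L_*$ is enough. See Appendix C.

Applying Lemma 5 to Thm. 4 with $\kappa=2$ proves our main result on pruning.

**Theorem 6 (Universal sign tickets).** *Suppose that*
$$L_0\ge CB^2,\qquad n_0\ge Ck(d+B^6)B^4\log(kL_0/\delta).$$
*Then $f_0$ has a sign ticket that, with probability at least $1-\delta$, is strongly universal for $\mathcal P_{d,t}$ up to error $\epsilon$. On the same event it is $e^{1/(CB^2)}$-robustly universal.*

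The mask is found by one scan of the signs. If all magnitudes are drawn afresh and the signs are kept, the same mask again succeeds with probability at least $1-\delta$.

The last assertion bears on a concern of Burkholz et al. (2022), that training might move a ticket away from universality. For fixed $d$ and $t$, our tickets tolerate arbitrary relative changes of order $1/\log^2(1/\epsilon)$.

Since $B$ is polynomial in the degree, richer families follow.

**Corollary 7.** *Fix $d$. A mother network of depth $O(t^8)$ and width $O(t^{d+40}\log(t/\delta))$ has a sign ticket that, with probability at least $1-\delta$, is strongly universal up to error $\epsilon$ for:*

1. *all functions $\sin(2\pi(\nu\cdot x+c))$ with $\|\nu\|_1\le F$, where $t=O(F+\log(1/\epsilon))$;*
2. *all real functions on $S$ with a holomorphic extension bounded by one on a fixed complex neighborhood $\Omega$ of $S$, where $t=O_\Omega(\log(1/\epsilon))$.*

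### 3.3 The depth that robustness requires

Without distortion, one wide layer is universal. Any fixed distortion changes this: each layer then improves the attainable resolution by a fixed factor, which we can identify exactly.

Let $d=1$. Let $E_L(\mathcal F)$ be the infimum of all errors up to which some network of depth $L$, with arbitrary width and parameters, is $\kappa$-robustly universal for $\mathcal F$. Write $\mathcal F_1$ for the $1$-Lipschitz functions and $\mathcal F_2$ for the $C^2$ functions with $|g''|\le2$.

**Theorem 8 (Sharp depth law).** *Let $\kappa>1$ and $q=(\kappa^4-1)/(\kappa^4+1)$. For every $L\ge1$,*
$$\frac{1-q}{8}\,q^{L}\le E_L(\mathcal F_1)\le4\kappa^4q^{L-1},$$
$$\frac{(1-q)^2}{32}\,q^{2L}\le E_L(\{x^2\})\le E_L(\mathcal F_2)\le16\kappa^8q^{2L-2}.$$

The least depth for $x^2$ is thus
$$\frac{\log(1/\epsilon)}{2\log(1/q)}+O_\kappa(1).$$
For $\kappa=1.1$, for instance, the optimal error decays by a factor of about $28$ per layer. Restricting to a coordinate axis extends the lower bounds to every $d$.

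*Proof idea.* The adversary protects a short interval. It switches a neuron off on this interval whenever possible, and otherwise pushes it as far as possible into its linear regime. Relative variation then grows by only about $1/q$ per layer, so no breakpoint enters the interval. Conversely, subtracting increasing and decreasing neurons from each other attains this growth rate. See Appendix D.

## 4 Discussion

In a universal ticket, the readout can do two jobs: it selects the task, and it calibrates the hidden layers. Because of the second, one bit per weight suffices for tickets of polylogarithmic size. If either that bit or the fitted readout is withheld, the mother network needs size polynomial in $1/\epsilon$.

These are existence results in exact arithmetic, and we report no experiments. The constants are very large, the size exponents are not optimized, and the readout can be badly conditioned. Our bounds also pay for all monomials up to degree $t$, whereas Burkholz et al. (2022) pay only for a selected subset.

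The networks of Thm. 4 use weights of very different scales. Realizing them inside $f_0$ reduces the tolerated relative error from a constant to $1/\mathrm{polylog}(1/\epsilon)$. We leave open whether a layered mother network of polylogarithmic size contains a ticket with constant tolerance.

## A Supporting bounds

We restrict to inputs $(s,0,\dots,0)$. On an interval of length $\ell$, the best affine approximation of $s^2$ has error $\ell^2/8$.

**Proof of Proposition 1.** Condition on the mask. The parameters of the ticket are then independent and symmetric. We use the symmetrization of Hanin & Nica (2020) to compare the ticket with a linear network. In that network, each activation is replaced by multiplication with an independent fair coin in $\{0,1\}$.

Fix $s$ and represent a function by the pair consisting of its value and right derivative at $s$. ReLU keeps a pair if it is lexicographically positive, and replaces it by zero otherwise. We claim that the pre-activation pairs of each layer have the same joint law in both networks.

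This is clear for the first layer. Given the preceding layer, the pairs of a layer are independent and symmetric. Hence, given these pairs up to sign, both networks keep each non-zero pair independently with probability $1/2$. The output pairs therefore have the same law up to individual signs. The symmetric weights of the next layer absorb these signs, which proves the claim.

For a pre-activation $z$, let $Y_T$ be the length of $\{s\in(0,1):|z'(s)|>T|z(s)|\}$. In the linear network $z$ is affine, so $Y_T\le2/T$. By the claim and Fubini's theorem, $\mathbb E[TY_T]\le2$ in the ticket.

Call a zero of $z$ in $(0,1)$ *simple* if $z$ is affine and non-constant near it. Each simple zero contributes $2$ to $\liminf_{T\to\infty}TY_T$. By Fatou's lemma, their expected number is at most one.

Every breakpoint of a neuron is a simple zero of some pre-activation, as one sees by taking an earliest neuron that breaks there. The total number $P$ of breakpoints thus has $\mathbb EP\le n_0L_0$. All outputs are affine on some interval of length at least $1/(P+1)$, so error $\epsilon$ requires $P+1\ge(8\epsilon)^{-1/2}$. Markov's inequality finishes the proof. ∎

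**Proof of Proposition 2.** Write the $n_0$ weights leaving $x_1$ as $\sigma_1R\omega$. Here $\omega$ has maximum norm one in the uniform case and Euclidean norm one in the Gaussian case. The radius $R$ is independent of $\omega$. The density of $\log R$ is at most $n_0$ in the uniform case and, by Stirling's bound, at most $\sqrt{n_0/\pi}$ in the Gaussian case.

Condition on $\omega$ and all other parameters. The mask and readout are now fixed, and the output is $G(Rs)$ for a fixed function $G$. If radii $R'<R$ both succeed, then $G(R')$ is within $\epsilon$ of both $1$ and $(R'/R)^2$. Hence $\log(R/R')\le-\frac12\log(1-2\epsilon)\le2\epsilon$, and the density bound gives the claim. ∎

## B Existence of robustly universal networks

### B.1 Robust division

**Proof of Lemma 3.** We allow a neuron to read from any earlier layer. A connection across $\ell$ layers is implemented by a private path of $\ell$ weights, the first $\ell-1$ of which equal one. Since neurons are non-negative, a distortion multiplies its coefficient by a factor in $[\kappa^{-\ell},\kappa^\ell]$. Every neuron defined below is also copied to the last layer, so that it belongs to $V=V(f')$.

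Definitions of neurons show the undistorted coefficients. All statements about their values refer to an arbitrary fixed distortion. A *constant* may depend on this distortion, but not on $x$.

Put $\lambda=\kappa^4$, let $K$ be the least power of two with $K\ge4\lambda^2$, and set
$$J=\lceil K^6\log(2K/\epsilon)\rceil,\qquad\Delta=K^{-2J-6},\qquad M=K^{4J+3}.$$
Then $0\le r/y\le K$ and
$$\max\{K^{-J},(1-K^{-6})^J\}\le\epsilon/(2K).\tag{1}$$
We append $J$ *stages*, followed by $J$ *rounds*, each of four layers. Connections within a stage or round are distorted by at most $\lambda$. All others are distorted by at most $\kappa^{8J}\le K^J$.

**Comparators.** Let $r_0=r$ and $y_0=y$. Stage $j\in\{0,\dots,J-1\}$ receives $r_j,y_j$ and passes on $y_{j+1}=\phi(y_j)$. In particular, $y_j\ge\lambda^{-j}/(2\kappa)\ge K^{-J}$.

For each power of two $\tau\in[K^{-2J},K^J]$, the stage has a comparator $n=(j,\tau)$ with the following neurons, where $p\in\{0,2,4\}$:
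$$u_n=\phi(r_j-\tau y_j),\qquad \mathrm{lo}_p=\phi(y_j-K^pu_n/\Delta),\qquad \mathrm{hi}_p=\phi(K^{-p}u_n/\Delta-y_j),$$
$$b_n=\phi(y_j-K^2\mathrm{lo}_0),\qquad a_n=\phi(y_j-K^2\mathrm{lo}_2-K^2\mathrm{hi}_2),\qquad \bar a_n=\phi(\mathrm{lo}_4+\mathrm{hi}_4).$$
The neuron $b_n$ is the digit. The neurons $a_n,\bar a_n$ detect whether it is close to being undecided.

Write $w_n=u_n/(\Delta y_j)$ and $I_p=[K^{-p},K^p]$. Since $K\ge4\lambda^2$:

- $\mathrm{lo}_p=0$ if $w_n\ge K^{1-p}$, and $\mathrm{lo}_p\ge y_j/(2\lambda)$ if $w_n\le K^{-1-p}$;
- $\mathrm{hi}_p=0$ if $w_n\le K^{p-1}$, and $\mathrm{hi}_p\ge y_j/(2\lambda)$ if $w_n\ge K^{p+1}$.

Consequently $b_n\le\lambda y_j$ everywhere and, with a constant $\gamma_n\in[1/\lambda,\lambda]$,
$$
\begin{aligned}
b_n&=0&&\text{if }w_n\le1/K,&\qquad b_n&=\gamma_ny_j&&\text{if }w_n\ge K,\\
a_n&=0&&\text{if }w_n\notin I_3,& a_n&\ge y_j/K&&\text{if }w_n\in I_1,\\
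\bar a_n&=0&&\text{if }w_n\in I_3,& \bar a_n&\ge y_j/K&&\text{if }w_n\notin I_5.
\end{aligned}\tag{2}
$$

**Long division.** Define
$$r_{j+1}=\phi\Big(r_j-K^{-3}\sum_\tau\tau\, b_{(j,\tau)}\Big).$$
After distortion, $y_{j+1}=\nu_jy_j$ and $r_{j+1}=\phi(\mu_jr_j-D_j)$. Here $\mu_j,\nu_j\in[1/\lambda,\lambda]$ and $D_j$ is the distorted subtracted term.

A positive digit requires $u_{(j,\tau)}>0$, hence $\tau<\lambda^2r_j/y_j$. Summing the geometric series gives
$$D_j\le2\lambda^4K^{-3}r_j\le\mu_jr_j.$$
The ReLU in $r_{j+1}$ therefore acts as the identity.

Put $G_j=\prod_{i<j}(\mu_i/\nu_i)\in[K^{-j},K^j]$ and $\rho_j=r_j/(G_jy_j)$. With positive constants $c_n$, we obtain
$$\rho_0=r/y,\qquad 0\le\rho_{j+1}=\rho_j-\frac{D_j}{G_j\mu_jy_j}=\rho_j-\sum_\tau c_{(j,\tau)}\frac{b_{(j,\tau)}}{y_j}.\tag{3}$$

Suppose that $\rho_j>\epsilon/2$ at some input, where $j<J$. By (1), the ratio $s=r_j/y_j$ lies in $[K^{2-2J},K^J]$. Thus one of the thresholds satisfies $s/K<\tau\le2s/K$. For this comparator,
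$$u_n/y_j\ge s/\lambda-\lambda\tau\ge s/K,$$
so $w_n\ge K$. Now (2) gives $D_j\ge K^{-4}\lambda^{-2}r_j\ge K^{-6}\mu_jr_j$, that is, $\rho_{j+1}\le(1-K^{-6})\rho_j$. Since $\rho_j$ is non-increasing in $j$ and $\rho_0\le K$, (1) implies
$$0\le\rho_J\le\epsilon/2\quad\text{on }S.\tag{4}$$

**Local formulas.** Write $m\prec n$ if comparator $m$ belongs to an earlier stage than $n$. Add an index $\infty$, with $m\prec\infty$ for all comparators and $\bar a_\infty=0$. Define
$$U_n=\{x:\ w_m(x)\notin I_1\text{ for all }m\prec n,\ \text{ and }w_n(x)\in I_5\text{ if }n\ne\infty\}.$$
Let $\chi_m$ be the indicator of $\{b_m>0\}$. We claim that there are constants $c'_n$ such that
$$F_n=c'_n+\sum_{m\prec n}c_m\gamma_m\chi_m\qquad\text{satisfies}\qquad|r/y-F_n|\le\epsilon/2\ \text{ on }U_n.\tag{5}$$

Let $j$ be the stage of $n$, with $j=J$ for $n=\infty$. On $U_n$, (2) and (3) give
$$r/y=\sum_{m\prec n}c_m\gamma_m\chi_m+\rho_j.$$
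For $n=\infty$, take $c'_n=0$ and use (4). For $n=(j,\tau)$, the condition $w_n\in I_5$ gives
$$0<u_n/y_j=\alpha G_j\rho_j-\alpha'\tau\le K^5\Delta$$
with constants $\alpha,\alpha'\in[1/\lambda,\lambda]$. Thus $\rho_j$ differs from $c'_n=\alpha'\tau/(\alpha G_j)$ by at most $\lambda K^{J+5}\Delta\le K^{-J}\le\epsilon/2$. This proves (5).

In the last layer of the last stage, add the neurons
$$z_n=\phi\Big(\bar a_n+\sum_{m\prec n}a_m\Big).$$
By (2), $z_n\ge K^{-2J-1}$ outside $U_n$. Moreover, at every input some $z_n$ vanishes. Indeed, take a comparator with $w_n\in I_3$ in the earliest stage that has one, or $n=\infty$ if there is none.

**Partition of unity.** Add $e_0=\phi(1)$ to the same layer, and fix any total order $<$ on the indices $n$. Round $i\in\{0,\dots,J-1\}$ computes
$$v_{i,n}=\phi(e_i-Mz_n),\qquad o_{i,n}=\phi\Big(\sum_{m<n}v_{i,m}-Ke_i\Big),$$
$$g_{i,n}=\phi(v_{i,n}-o_{i,n}),\qquad e_{i+1}=\phi\Big(e_i-K^{-4}\sum_ng_{i,n}\Big).$$
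We always have $e_i\le K^J$, $v_{i,n}\le\lambda e_i$ and $g_{i,n}\le\lambda v_{i,n}$.

Outside $U_n$, the term subtracted in $v_{i,n}$ is at least $K^{-J}MK^{-2J-1}=K^{J+2}$. Hence $v_{i,n}$ and $g_{i,n}$ vanish there. Where $z_n=0$ we have $v_{i,n}\ge e_i/\lambda$, so $\sum_nv_{i,n}\ge e_i/\lambda$ everywhere.

Fix an input and put $P_n=\sum_{m<n}v_{i,m}$. We bound $\sum_ng_{i,n}$ from both sides.

- If $P_n\le e_i$, then $o_{i,n}=0$ and $g_{i,n}\ge v_{i,n}/\lambda$. These indices form an initial segment, whose $v$-sum either exceeds $e_i$ or is the full sum.
- If $P_n\ge K^2e_i$, then $o_{i,n}\ge(K^2/\lambda-\lambda K)e_i\ge\lambda^3e_i$, so $g_{i,n}=0$. The other indices form an initial segment with $v$-sum at most $(K^2+\lambda)e_i$.

Therefore
$$\lambda^{-2}e_i\le\sum_ng_{i,n}\le2\lambda K^2e_i.$$
Let $\mu'_i$ be the distorted coefficient of $e_i$ in $e_{i+1}$. The term subtracted in $e_{i+1}$ lies between
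$$K^{-4}\lambda^{-3}e_i\ge K^{-6}\mu'_ie_i\qquad\text{and}\qquad2\lambda^2K^{-2}e_i\le\mu'_ie_i.$$
So this ReLU also acts as the identity. Dividing $e_i$ by the constant $e_0\prod_{i'<i}\mu'_{i'}$, telescoping, and using (1), we get
$$1=\sum_n\psi_n+\zeta,\qquad0\le\zeta\le\epsilon/(2K).\tag{6}$$
Each $\psi_n$ is a combination of $g_{0,n},\dots,g_{J-1,n}$ with positive constant coefficients. In particular, it is non-negative and vanishes outside $U_n$.

**Readout.** For $m\prec n$, add the neuron $\phi(g_{i,n}-Mb_m)$ to the last layer of round $i$. It vanishes outside $U_n$. On $U_n$, the digit $b_m$ is either zero or at least $K^{-J-1}$. In the latter case, the subtracted term exceeds the positive term, which is at most $\lambda^3e_i\le K^{J+2}$. The new neuron is thus a positive constant multiple of $g_{i,n}(1-\chi_m)$.

It follows that $g_{i,n}\chi_m\in V$, and hence $\psi_nF_n\in V$. By (5) and (6),
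$$\Big|\frac ry-\sum_n\psi_nF_n\Big|\le\sum_n\psi_n\Big|\frac ry-F_n\Big|+\zeta\,\frac ry\le\epsilon\quad\text{on }S.$$

**Size.** There are $Q=O(J^2\log K)$ comparators, and $O(JQ^2)$ neurons and connections. Each connection or copy path uses at most $8J$ weights. We have therefore appended $8J$ layers and $O(J^6\log^2K)$ parameters. All are signed powers of two with exponents $O(J\log K)$. Since $K\le8\kappa^8$, the stated bounds follow. ∎

### B.2 Polynomial features

**Proof of Theorem 4.** Let $\alpha,\beta$ range over the $k$ multi-indices of total degree at most $t$. Let $\Lambda$ be the least power of two with $\Lambda\ge2k\kappa^{4t}$, and put $T=d\kappa^2\Lambda^{2t}$. Let $h$ be the largest power of two with $h\le\epsilon/(3\Lambda T^{t+1})$. The first layer consists of
$$r=\phi(1),\qquad y_\beta=\phi\Big(1-h\sum_i\Lambda^{2\beta_i}x_i\Big).$$

After distortion, $r=c$ and $y_\beta=c_\beta(1-h\,a_\beta\cdot x)$. Here $c,c_\beta\in[1/\kappa,\kappa]$ and $a_{\beta,i}=\xi_{\beta,i}\Lambda^{2\beta_i}$ with $\xi_{\beta,i}\in[\kappa^{-2},\kappa^2]$. We have $0\le h\,a_\beta\cdot x\le hT\le1/2$, so the hypotheses of Lemma 3 hold.

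Apply the lemma in parallel to all pairs $(r,y_\beta)$, with accuracy $(hT)^{t+1}/\kappa^2$. Then $1/(1-h\,a_\beta\cdot x)$ is within $(hT)^{t+1}$ of $V$. Truncating the geometric series costs at most $2(hT)^{t+1}$. Hence
$$\operatorname{dist}\Big(\sum_\alpha X_{\beta\alpha}\binom{|\alpha|}{\alpha}h^{|\alpha|}x^\alpha,\ V\Big)\le3(hT)^{t+1},\qquad X_{\beta\alpha}=a_\beta^\alpha,\tag{7}$$
where $\binom{|\alpha|}{\alpha}$ is the multinomial coefficient.

Since $2\alpha\cdot\beta=\|\alpha\|_2^2+\|\beta\|_2^2-\|\alpha-\beta\|_2^2$, we can factor
$$X=\Gamma Y\Gamma,\qquad\Gamma=\operatorname{diag}\big(\Lambda^{\|\beta\|_2^2}\big),\qquad Y_{\beta\alpha}=\xi_\beta^\alpha\,\Lambda^{-\|\alpha-\beta\|_2^2}.$$
The diagonal entries of $Y$ are at least $\kappa^{-2t}$. Its off-diagonal row sums are at most $k\kappa^{2t}/\Lambda\le\kappa^{-2t}/2$. Considering a largest coordinate of a vector $v$ shows that $\|Yv\|_\infty\ge\kappa^{-2t}\|v\|_\infty/2$. As the diagonal entries of $\Gamma$ are at least one, $\|X^{-1}\|_{\infty\to\infty}\le2\kappa^{2t}\le\Lambda$.

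Applying $X^{-1}$ to (7) yields
$$\operatorname{dist}(x^\alpha,V)\le3\Lambda h^{-t}(hT)^{t+1}\le\epsilon.$$
The same bound holds for every member of $\mathcal P_{d,t}$.

Finally, $k\le(2d)^t$ gives $\log\Lambda=O(t\log(2d\kappa))$ and $\log T=O(t^2\log(2d\kappa))$. The logarithm of the inverse accuracy used in Lemma 3 is therefore $O(t\log(1/\epsilon)+t^4\log(2d\kappa))$. This also bounds the exponents in the first layer, which has $1+k(d+1)$ parameters. ∎

## C Existence of sign tickets

**Proof of Lemma 5.** We first rewrite the target, and then prune for it.

**Removing biases.** Regard the first-layer biases of $f_0$ as weights from an additional input $x_0=1/2$. They then have the same law as the other first-layer weights. All other biases of $f_0$ are pruned.

In $f$, replace each first-layer bias $b$ by a weight $2b$ from $x_0$. Add a chain of constant neurons starting at $x_0$, with weights $2,1,\dots,1$, and replace the remaining biases by weights from this chain. There are now at most $N'=N+L$ weights, with exponents bounded in modulus by $D=A+1$.

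**Subdividing weights.** Replace each weight by a path of $D$ *links* of modulus $1/2$, $1$ or $2$, with the sign on the last link. Since all signals are non-negative, this gives an equivalent bias-free network $\bar f$ of depth $DL$. It has at most $N'$ links per layer.

Put $\eta=1/(4DL)=1/(2L_*)$. Each parameter of $f$ is represented by a path of at most $DL$ links. Since $e^{2\eta DL}<2$, every $e^{2\eta}$-distortion of $\bar f$ computes a $2$-distortion of $f$.

**Choosing the mask.** Assign the neurons of layer $l$ of $\bar f$ to fixed neurons in layer $2l$ of $f_0$. Let $m=\lceil C\eta^{-2}\log(3N'L_0/\delta)\rceil$.

For each link of weight $\pm c/2$, where $c\in\{1,2,4\}$, reserve a private block of $32m$ neurons in the intermediate layer. Such a neuron *qualifies* if its weight from the tail of the link is positive and its weight to the head has the sign of the link. Keep these two weights for the first $cm$ qualifying neurons. Each neuron qualifies independently with probability $1/4$. By Chernoff's bound, enough exist except with probability $e^{-m}$.

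In each layer after $L_*=2DL$, reserve $m$ neurons per output, and keep the first connection from that output that is positive. This fails with probability $2^{-m}$. Prune all remaining parameters. The resulting mask depends only on signs and has the stated size.

**Effective weights.** Conditionally on all signs, the magnitudes retain their original laws and are independent. A link in layer $l$ is realized with weight
$$\pm\,\sigma_{2l-1}\sigma_{2l}\sum_{i=1}^{cm}|Z_i||Z_i'|.$$
The summands are subexponential. By Bernstein's inequality, the sum is within a factor $e^{\eta}$ of its mean, except with probability $2e^{-m\eta^2/C}$. A union bound over at most $N'L_0$ blocks shows that all the above events hold with probability at least $1-\delta$.

On this event, each effective weight equals the link weight times $2m\sigma_{2l-1}\sigma_{2l}(\mathbb E|Z|)^2$, up to a factor $e^\eta$. This multiplier is common to the layer. Because $\bar f$ has no biases, it only rescales the outputs and leaves $V$ unchanged. The same is true of the final copy layers.

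An $e^{1/(4L_*)}$-distortion of the ticket changes each effective weight by at most another factor $e^\eta$. The total distortion of $\bar f$ is therefore at most $e^{2\eta}$, as required. ∎

**Proof of Corollary 7.** In case 1, the Taylor polynomial of degree $t$ at the origin has coefficient norm at most $e^{2\pi F}$ and error at most $(2\pi F)^{t+1}/(t+1)!$.

In case 2, we use Bernstein's classical estimate: there is a polynomial of degree at most $t$ with error at most $c_1e^{-c_2t}$, where $c_1,c_2>0$ depend only on $\Omega$ (see Trefethen, 2017). To bound its coefficients, use tensor Lagrange interpolation at the nodes $j/t$. The coefficient norms of the univariate Lagrange polynomials sum to at most
$$\sum_{j=0}^t\frac{(2t)^t}{j!\,(t-j)!}\le(4e)^t.$$
A polynomial of degree at most $t$ that is bounded by $2$ on $S$ thus has coefficient norm at most $2(4e)^{dt}$.

In both cases, we can choose $t\ge\log(1/\epsilon)$ of the stated order so that the polynomial has error at most $\epsilon/2$ and coefficient norm $e^{O(t)}$. Apply Thm. 6 with accuracy $\epsilon e^{-O(t)}$. Then $B=O(t^4)$ and $k\le(t+1)^d$, which gives the claim. ∎

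## D The sharp depth law

**Proof of Theorem 8, lower bounds.** Let $I$ be the interval with center $1/2$ and length $\ell=(1-q)q^L/2$. Given any network of depth $L$, we construct a distortion that makes every neuron affine on $I$. The errors for $|x-1/2|$ and $x^2$ are then at least $\ell/4$ and $\ell^2/8$, which are the stated bounds.

Parametrize $I$ by $x=1/2+\ell s/2$ with $s\in[-1,1]$. For $0<\omega<1$, let $\mathcal C_\omega$ be the convex cone of functions $g_0+g_1s$ with $|g_1|\le\omega g_0$. Its elements are non-negative on $I$. Define
$$\omega_0=\ell,\qquad1/\omega_{l+1}=q/\omega_l-1.$$
For $l\le L$, we have
$$\frac1{\omega_l}=\frac{2q^{l-L}-1+q^l}{1-q}>1.$$
In particular, $\omega_l<q$ for $l<L$. The input lies in $\mathcal C_{\omega_0}$.

Suppose that all distorted neurons of layer $l<L$ lie in $\mathcal C_\omega$, where $\omega=\omega_l$. Write a pre-activation of the next layer as $P-Q$ by separating its positive and negative parameters, including the bias. Then $P,Q\in\mathcal C_\omega$.

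If $P\le\kappa^2Q$ throughout $I$, distort the pre-activation to $P/\kappa-\kappa Q$. The neuron then vanishes on $I$.

Otherwise, distort it to $\kappa P-Q/\kappa$. In this case the central values satisfy $(1+\omega)P_0>\kappa^2(1-\omega)Q_0$, so
$$\varrho:=\frac{Q_0}{\kappa^2P_0}<\kappa^{-4}\,\frac{1+\omega}{1-\omega}<1.$$
The last inequality is equivalent to $\omega<q$. The distorted pre-activation has central value $\kappa P_0(1-\varrho)$ and slope at most $\omega\kappa P_0(1+\varrho)$ in modulus. Since
$$\omega\,\frac{1+\varrho}{1-\varrho}\le\omega\,\frac{1-q\omega}{q-\omega}\le\frac{\omega}{q-\omega}=\omega_{l+1},$$
it lies in $\mathcal C_{\omega_{l+1}}$, and ReLU leaves it unchanged. This completes the induction.

**Proof of Theorem 8, upper bounds.** Choose $\vartheta\in(0,1)$ so close to one that
$$q_\vartheta=\frac{\kappa^4-\vartheta^2}{\kappa^4+\vartheta^2}\qquad\text{satisfies}\qquad q_\vartheta^{L-1}\le2q^{L-1}.$$

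The first layer has a *rising* neuron $\phi(x+1)$ and a *falling* neuron $\phi(2\kappa^2-x)$. For every rising $u$ and falling $v$ of a layer, the next layer has the rising neurons $\phi(u-wv)$ and the falling neurons $\phi(v-wu)$. Here $w$ runs over a finite set of integer powers of $\vartheta$, specified below. All neurons are also copied to layer $L$.

Fix a distortion and regard the neurons as functions on $\mathbb R$. Rising neurons are non-decreasing and falling neurons are non-increasing.

**The span is a spline space.** Every pre-activation is monotone. Hence a neuron has at most one breakpoint that is not a breakpoint of its inputs. On $[0,1]$, it is a linear combination of $1$, $x$ and the ramps $\phi(x-\xi)$ at its breakpoints, where each ramp has a non-zero coefficient.

The first layer gives $x\in V$. By induction over layers, $V$ contains the ramp at every breakpoint in $(0,1)$ of every neuron. Thus $V$ contains all continuous piecewise affine functions with these knots.

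**The knots are dense.** Fix $x_0\in(0,1)$. In each layer we select a rising $u$, a falling $v$ and points $a<x_0<c$ such that:

- $u=0$ on $(-\infty,a]$ and $v=0$ on $[c,\infty)$;
- both neurons are affine on $[a,c]$ and positive at $x_0$.

Put $R=\max\{x_0-a,\,c-x_0\}$. In the first layer these conditions hold with $R\le2\kappa^4$.

Given such a pair, choose a power $w$ of $\vartheta$ with $\kappa^2wv(x_0)/u(x_0)\in[\vartheta^2,\vartheta]$. The corresponding distorted neuron is $u'=\alpha\,\phi(u-\tilde wv)$, where $\alpha\in[1/\kappa,\kappa]$ and
$$\varrho:=\tilde w\,v(x_0)/u(x_0)\in[\vartheta^2\kappa^{-4},\vartheta].$$
It vanishes up to a point $a'\in(a,x_0)$ and is affine on $[a',c]$. Dividing its slope by its value at $x_0$ gives
$$\frac1{x_0-a'}=\frac1{1-\varrho}\Big(\frac1{x_0-a}+\frac{\varrho}{c-x_0}\Big)\ge\frac{1+\varrho}{(1-\varrho)R}\ge\frac1{q_\vartheta R}.$$
Choose $v'$ symmetrically. The new pair satisfies the same conditions with $R'\le q_\vartheta R$.

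The values of the selected neurons at $x_0$ start in $[1/\kappa,2\kappa^3]$ and change by factors in $[(1-\vartheta)/\kappa,\kappa]$ per layer. Therefore a finite set of powers $w$, independent of $x_0$ and of the distortion, contains all those we need.

In layer $L$, the points $a<x_0<c$ are breakpoints with
$$c-a\le4\kappa^4q_\vartheta^{L-1}\le H:=8\kappa^4q^{L-1}.$$
Since $x_0$ was arbitrary, the knots divide $[0,1]$ into intervals of length at most $H$. Piecewise affine interpolation then has error at most $H/2$ on $\mathcal F_1$ and at most $H^2/4$ on $\mathcal F_2$. ∎
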